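# Stability of CUR and generalized Nyström approximations without truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CUR cross approximation and the generalized Nyström method invert a core matrix that is often singular to working precision. Their known stability proofs discard the small singular values of the core, although the untruncated methods are observed to work just as well. We show that untruncated CUR, including the implementation recommended by Park and Nakatsukasa, can have arbitrarily large error. We then prove that, with oversampling proportional to the rank, it is forward stable with high probability for matrices with Gaussian factors and arbitrary spectral decay. We also prove that plain generalized Nyström is forward stable with high probability for every matrix with sufficiently many non-negligible rows. Every operation, including the factorization of the core, is performed in one working precision with deterministic rounding to nearest. No statistical hypothesis is made about the rounding errors.

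## 1. Introduction

Two of the cheapest ways to approximate $A\in\mathbb R^{m\times n}$ by a matrix of rank $k$ have the form
$$A\approx CU^\dagger R,\qquad C\in\mathbb R^{m\times k},\quad U\in\mathbb R^{r\times k},\quad R\in\mathbb R^{r\times n},\quad r=k+p. \tag{1.1}$$
The CUR cross approximation (CURCA) takes $C=A(:,J)$, $U=A(I,J)$ and $R=A(I,:)$. The generalized Nyström method (GN) takes $C=AX$, $U=Y^TAX$ and $R=Y^TA$ for random $X$ and $Y$. In both, $p\ge0$ is the amount of oversampling.

Once $k$ reaches the numerical rank of $A$, the core $U$ is numerically singular. Nakatsukasa [12] for GN, and Park and Nakatsukasa [13] for the CURCA, proved stability after truncating the singular values of $U$ at a level slightly above roundoff. Both papers report that the truncation is rarely, if ever, needed in practice, and [13] recommends omitting it. Neither proves stability without it.

The aim of this paper is to prove such results. The mechanism is that rounding errors regularize the core. The difficulty is that the linear solver commits errors too, and these may be as large as the errors that provide the regularization. We have to show that they do not undo it.

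**Overview.** Section 2 describes earlier work and our contributions. Section 3 gives the counterexamples and reduces stability to a lower bound on a computed singular value. Section 4 states three lemmas on rounding errors. Sections 5 and 6 prove the main theorems, for the CURCA and for GN.

**Notation.** We write $\|\cdot\|$ for the spectral or Euclidean norm and use MATLAB notation for submatrices. A Gaussian matrix has independent $N(0,1)$ entries.

Arithmetic is binary, with $t$-bit significands, unit roundoff $u=2^{-t}$, and no underflow or overflow. The map $fl$ rounds to nearest, with ties to even. An update $a\pm bc$ is rounded once, as in the IEEE fused multiply-add. Let $[x]_h$ be the multiple of $h$ nearest to $x$, with ties to the even multiple. On the *binade* $2^e\le|x|<2^{e+1}$ we have $fl(x)=[x]_h$ with $h=2^{e+1}u$.

The number $N\ge2$ bounds all dimensions, and the theorems assume $u\le N^{-c}$. The letter $P$ stands for $N^a$, where the constant $a$ may change at each occurrence and depends at most on the parameter $\theta$ of Theorem 5.1. A quantity is *negligible* if it is at most $N^au^b$ for constants $a,b>0$ chosen before $c$. Since $c$ is chosen last, a negligible quantity is smaller than any previously fixed power of $1/N$. Factors of $t$ do not affect negligibility.

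## 2. Background, Related Work and Contributions

Suppose that $U$ is square and that $CU^{-1}$ and $U^{-1}R$ have moderate norm. Perturb the three factors by $O(u)$, and let $\tilde U$ be the perturbed core. Then (1.1) changes by
$$O(u)+O(u^2)\,\|\tilde U^{-1}\|.$$
Ill-conditioning is therefore harmless as long as $\|\tilde U^{-1}\|\lesssim1/u$. Truncation enforces this inequality. Without truncation it must come from the arithmetic itself, so we need *lower* bounds on the effect of rounding errors.

**Existing work.** Truncated cores go back to Goreinov, Tyrtyshnikov and Zamarashkin [7], and the closest floating-point analyses are [12, 13]. Rump [15] observed that rounding acts as a regularizer and used this to invert extremely ill-conditioned matrices. Boutsikas, Drineas and Ipsen [2] studied the effect by perturbation theory, under gap assumptions.

For *stochastic* rounding, Dexter et al. [3] and Ma, Yu and Drineas [11] bound the smallest singular value of a rounded tall matrix from below. In that setting the errors are independent by construction, and each entry is rounded once. Probabilistic error analysis [9] takes properties of the errors, such as independence, as hypotheses. Smoothed and average-case analyses of Gaussian elimination [10, 16] work at a precision at which the matrix is numerically nonsingular.

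We use several established ideas: characteristic functions for quantization error [17], anti-concentration from limited independence [4], Lindeberg's replacement method, and the determinant potential familiar from linear bandits [1].

**Contributions.** There are three.

1. The untruncated CURCA is unstable in the worst case, even for ideal index sets (Proposition 3.2).
2. It is stable on average, uniformly over all spectra, when $p$ is any fixed fraction of $k$ (Theorem 5.1). A lower bound on $\sigma_{\min}(fl(U))$ would not suffice, because the backward error of the solver may be larger. We follow the rounding errors through the factorization and bound the *computed* triangular factor.
3. Plain GN is stable with high probability for every matrix with polynomially many (in $r$) non-negligible rows, summed in a suitable order (Theorem 6.1). Here the only randomness is the method's own, and Householder QR or any backward stable SVD may be used.

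To our knowledge these are the first stability theorems for either untruncated method that allow a singular core and use a single precision throughout. They require $O(\log N)$ bits. The exponents are large and we have not estimated them, so the theorems do not give numerical constants for double precision.

## 3. Accuracy and instability of the untruncated CURCA

### 3.1. Implementation

Park and Nakatsukasa recommend evaluating (1.1) as $(CVS^{-1})(W^TR)$, where $U=WSV^T$ is an SVD, or by the analogous formula with a QR factorization. Algorithm 1 is the QR version, with Gentleman's square-root-free Givens rotations [6]. It has no tolerance parameter.

> **Algorithm 1** (untruncated CURCA). Input: $\hat C=fl(C)$, $\hat U=fl(U)$, $\hat R=fl(R)$.
>
> 1. Set $d_1=\dots=d_k=0$ and $V=[V_1\ V_2]=[I_k\ \,0]\in\mathbb R^{k\times(k+n)}$.
> 2. For each row $z$ of $[\hat U\ \hat R]$, set $\omega=1$. Then, for $q=1,\dots,k$, perform the following *step $q$* unless $\omega z_q=0$:
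>    - $d'=d_q+\omega z_q^2,\quad \bar c=d_q/d',\quad \bar s=\omega z_q/d',\quad d_q\leftarrow d',\quad\omega\leftarrow\bar c\,\omega$;
>    - for $b>q$: $\ (z_b,\ V_{qb})\leftarrow(z_b-z_qV_{qb},\ \bar cV_{qb}+\bar sz_b)$.
> 3. Compute $\hat CV_1^{-1}$ by substitution, and return $\tilde A=(\hat CV_1^{-1})V_2$.

For the analysis, put $D=\operatorname{diag}(d_q)$, $T=D^{1/2}V_1$ and $Z=D^{1/2}V_2$. The algorithm *represents* the rows $\sqrt{d_q}\,V(q,:)$ and, for each data row, $\sqrt\omega\,z$ with its eliminated entries set to zero.

**Lemma 3.1.** *Any sequence of at most $rk$ steps turns the represented matrix $B$ into $Q^T(B+\Delta)$, where $Q$ is orthogonal and $\|\Delta(:,b)\|=O(rku)\|B(:,b)\|$ for every $b$.*

*Proof.* Let $(\cos\varphi,\sin\varphi)$ be the unit vector in the direction of $(\sqrt{d_q},\sqrt\omega z_q)$. The four scalars in step $q$ are computed with relative error $O(u)$. Hence the two represented entries $(x,y)$ in each column are replaced by
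$$x\cos\varphi\,(1+O(u))+y\sin\varphi\,(1+O(u)),\qquad (y\cos\varphi-x\sin\varphi)(1+O(u)).$$
This is a rotation with normwise relative error $O(u)$, and these errors add up over the steps. ∎

### 3.2. Failure in the worst case

**Proposition 3.2.** *Fix the precision and $p\ge0$. For each implementation below there are floating-point matrices $A$ with $\|A\|\le6$, and index sets for which $U$ has full column rank,*
$$CU^\dagger R=A,\qquad\|CU^\dagger\|=1,\qquad\|U^\dagger R\|\le1.1,$$
*on which the computed error is arbitrarily large:*

1. *Algorithm 1;*
2. *$(CVS^{-1})(W^TR)$, with correctly rounded SVD factors and inner products summed from left to right.*

*Proof.* In both examples append $p$ zero rows, let $I$ contain all rows, and let $\epsilon\to0$ through powers of two.

1. Take $J=\{1,2,3\}$ and
$$A=\begin{bmatrix}3&0&1&0\\0&3&0&1\\0&3&\epsilon&1\end{bmatrix}.$$
Let $\zeta=1-3\,fl(1/3)=\pm u/2$. The algorithm produces $V_1(1,:)=(1,0,fl(1/3))$, $V_2(1,4)=0$ and $V_2(3,4)=\zeta/\epsilon$. The first computed row of $\hat CV_1^{-1}$ is $(3,0,\zeta)$. Thus $\tilde A_{14}=u^2/(4\epsilon)$, whereas $A_{14}=0$.

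2. Let $J$ contain all columns of
$$A=\begin{bmatrix}\epsilon e_1e_1^T&B^T\\B&0\end{bmatrix},\qquad B=\begin{bmatrix}1&-1&1\\\delta&0&-1\end{bmatrix},$$
where $\delta$ is a fixed small power of two. Only $\sigma_5(A)$ tends to zero. Its left and right singular vectors equal a vector $v$ that tends to a multiple of $(1,1+\delta,\delta,0,0)$. For small enough $\delta$ and $\epsilon$, both $v_1$ and $v_2$ round to $fl(1/\sqrt2)$. The computed $(CV)_{45}$ and $(W^TR)_{54}$ then equal $fl(v_3)$, which stays away from zero. So the computed $(4,4)$ entry has one term of order $\delta^2/\sigma_5(A)$ and four bounded terms. ∎

**Remark 3.3.** The standard model $fl(x)=x(1+\delta)$, $|\delta|\le u$, cannot establish stability even on average. Let $A$ have rank one and no zero entries, with $J=\{1,2\}$, $I=\{1,\dots,r\}$, $m>r$ and $n\ge3$. The model allows $A_{12}$ to be stored with a tiny relative error $\epsilon$, allows $A_{13}$ and $A_{m2}$ to be stored with relative error $u$, and allows everything else to be exact. Every implementation of (1.1) then returns $A_{m3}(1+u^2/\epsilon)$ in position $(m,3)$.

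### 3.3. A sufficient condition for stability

Both main theorems concern matrices of the following form.

**Assumption 3.4.** We have
$$A=F_1\Sigma F_2^T,\qquad C=F_1\Sigma\Omega_2,\qquad U=\Omega_1^T\Sigma\Omega_2,\qquad R=\Omega_1^T\Sigma F_2^T.$$
Here $\Omega_1\in\mathbb R^{\ell\times r}$ and $\Omega_2\in\mathbb R^{\ell\times k}$ are independent Gaussian matrices, $\ell\ge k$, and $\Sigma=\operatorname{diag}(\sigma_j)$ with $2\ge\sigma_1\ge\dots\ge\sigma_\ell\ge\sigma_{\ell+1}=0$. The matrices $F_1,F_2$ are Gaussian or have orthonormal columns, and may depend on $\Omega_1,\Omega_2$.

A thin QR factorization $\Sigma\Omega_2=Q_0M$ gives
$$U=GM,\qquad G=\Omega_1^TQ_0, \tag{3.1}$$
where $G\in\mathbb R^{r\times k}$ is Gaussian and independent of the upper triangular matrix $M$. We use the following standard estimates for a Gaussian matrix $G$, a Gaussian vector $g$ and a fixed $B\ne0$:
$$\Pr(\|G\|>N/\epsilon)\le\epsilon,\qquad\Pr(\|G^\dagger\|>N^2/\epsilon)\le\epsilon,\qquad\Pr(\|Bg\|\le\epsilon\|B\|_F)\le2\epsilon. \tag{3.2}$$

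**Lemma 3.5.** *Under Assumption 3.4, with probability at least $1-1/(4N)$, the matrices $C$, $U$, $R$, $CU^\dagger$ and $U^\dagger R$ have norm at most $P$, and*
$$C=CU^\dagger U,\qquad\|R-UU^\dagger R\|\le P\sigma_{\min}(U),\qquad\|A-CU^\dagger R\|\le P\sigma_{k+1}.$$

*Proof.* The identity $C=(F_1Q_0G^\dagger)U$ and (3.2) give the claims about $C$. Let $\Omega_0$ be the top $k\times k$ block of $\Omega_2$, and put $K=[\Omega_0^{-1}\ 0]$. The first $k$ rows of $I_\ell-\Omega_2K$ vanish. Hence
$$R=UKF_2^T+E,\qquad A=CKF_2^T+E',\qquad\|E\|,\|E'\|\le P\sigma_{k+1}.$$
Also $\sigma_{\min}(U)\ge\sigma_k/P$. So $\|E\|\le P\sigma_{\min}(U)$ and $\|U^\dagger E\|\le P$, and the remaining claims follow. ∎

**Lemma 3.6.** *Assume the conclusions of Lemma 3.5. Let $U+\Delta=QT$ and $Z=Q^TR+O(Pu)$, where $Q$ has $k$ orthonormal columns and $\Delta=O(Pu)$. Suppose that each row of $\Lambda$ satisfies*
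$$\Lambda(j,:)\,T_j=C(j,:)+O(Pu),\qquad T_j=T+O(Pu),\qquad\|T_j^{-1}\|\le P/u. \tag{3.3}$$
*Then $\|\Lambda\|,\|Z\|\le P$ and $\Lambda Z=CU^\dagger R+O(Pu)$.*

*Proof.* Put $K_1=CU^\dagger Q$, $K_2=U^\dagger R$ and $E=R-UK_2$. If $\sigma_{\min}(U)\le2\|\Delta\|$, then $E=O(Pu)$. Otherwise $\|T^{-1}\|\le2/\sigma_{\min}(U)$, and $U^TE=0$ gives $Q^TE=T^{-T}\Delta^TE=O(Pu)$. In both cases
$$C=K_1T+O(Pu),\qquad Z=TK_2+O(Pu).$$
By (3.3), $\Lambda(j,:)=K_1(j,:)+O(Pu)T_j^{-1}=O(P)$. Therefore $\Lambda T=C+O(Pu)$ and $\Lambda Z=CK_2+O(Pu)$. ∎

Rounding in the final product adds at most $2ku|\Lambda||Z|=O(Pu)$. What remains is the last inequality in (3.3).

## 4. Three lemmas on rounding errors

A *chain* is a finite composition of translations and of at least one map $[\cdot]_h$, where each $h$ is a power of two. Its *period* $H$ is twice the largest $h$. The first lemma says that a chain of any length behaves like a single rounding. The proofs of all three lemmas are in Appendix A.

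**Lemma 4.1.** *A chain of period $H$ has the form $\Phi(x)=x+\mathrm{const}+Hf(x/H)$. Here $f$ is $1$-periodic with mean zero, $|f|\le1$, and variation at most $2$ over a period. At a uniformly distributed argument, $f$ has density at most $2$ and hence variance at least $1/48$.*

**Lemma 4.2.** *Let $f_b$ be at most $w$ functions of period $1$, each with $|f_b|\le1$ and variation at most $2w$ over a period. Let $\phi$ be a random vector, let $\kappa\ge1$ be an integer, and let $\beta$ be the maximum of $|\mathbb E\,e^{2\pi\mathrm i\,j\cdot\phi}|$ over integer vectors with $0<\|j\|_\infty\le\kappa$. Then*
$$\Big|\mathbb E\prod_bf_b(\phi_b)-\prod_b\int_0^1f_b\Big|\le c_w(\kappa^{-1}+\kappa^w\beta),$$
*where $c_w$ depends only on $w$.*

**Lemma 4.3.** *For every $\delta>0$ there is an integer $w$ with the following property. Let $\zeta=\sum_ba_b\zeta_b$, where $\sum_ba_b^2=1$ and the $\zeta_b$ are independent, centered, bounded by $1$ in modulus, and have densities at most $2$. If the first $w$ moments of $\zeta'$ are within $1/w$ of those of $\zeta$, then $\Pr(|\zeta'-y|\le1/w)\le\delta$ for all $y$.*

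We always apply Lemma 4.2 with $\kappa=\lceil u^{-1/(100w)}\rceil$. Its error term is then negligible whenever $\beta\le Pu^{0.2}$. We also put $L=2^{-\lceil t/2\rceil}\approx\sqrt u$. Most intervals of length $L$ are short enough to fix all the binades in a computation, and long enough to contain many periods.

## 5. Stability of the CURCA with oversampling

We consider $A=G_1\Sigma G_2^T$ with Gaussian factors. Nothing is assumed about the rank, gaps or decay of $\Sigma$.

**Theorem 5.1.** *For every $\theta\in(0,1)$ there is a constant $c$ such that the following holds. Let $A=G_1\Sigma G_2^T$, where $G_1\in\mathbb R^{m\times\ell}$ and $G_2\in\mathbb R^{n\times\ell}$ are independent Gaussian matrices, $\ell\ge k$, and $\Sigma\ne0$ is diagonal with entries $\sigma_1\ge\dots\ge\sigma_\ell\ge0$. Choose $I$ and $J$ independently of $G_1,G_2$, with*
$$|J|=k,\qquad|I|=k+p,\qquad p\ge\theta k.$$
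*Let $N\ge m+n+\ell$ and $u\le N^{-c}$. Then, with probability at least $1-N^{-1}-\theta^{k+p}$, Algorithm 1 satisfies $\sigma_{\min}(T)\ge N^{-c}u\sigma_1$ and*
$$\|\tilde A-CU^\dagger R\|\le N^cu\sigma_1,\qquad\|A-\tilde A\|\le N^c(\sigma_{k+1}+u\sigma_1).$$

The proof divides the factorization into two stages. The first eliminates the large pivots and leaves a matrix $S$ of small norm. We show that the rounding errors in this stage force $\sigma_{\min}(S)\ge u/P$. The errors in the second stage are proportional to $\|S\|$ and are too small to change that. The division is made only in the analysis.

### 5.1. The first stage

Scale by a power of two so that $1\le\sigma_1<2$. Assumption 3.4 holds with $F_1=G_1$, $F_2=G_2$, $\Omega_1=G_1(I,:)^T$ and $\Omega_2=G_2(J,:)^T$.

Put $\delta=(\theta/2)^{2+2/\theta}$, and take $w$ from Lemma 4.3 applied with $\delta/8$. Let $\eta=N^{-c_0}$. **The constant $c_0$ is chosen after all the exponents hidden in $P$, and before $c$.**

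Let $i$ be the largest index $i\le k$ with $\sigma_i\ge\eta$. If $i=k$, then $\sigma_{\min}(U)\ge\eta/P\gg Pu$ by (3.2), and Lemmas 3.1, 3.5 and 3.6 already give the theorem. So assume $i<k$, and partition $M$ and $T$ after row and column $i$.

With probability at least $1-1/(4N)$,
$$\|M_{11}^{-1}\|\le P/\eta,\qquad\|M_{11}^{-1}M_{12}\|\le P,\qquad\|M_{22}\|\le P\eta,\qquad1/P\le\|M(:,b)\|\le P\ \ \text{for all }b. \tag{5.1}$$
To see this, write $\Sigma\Omega_2=[B_1\ B_2]$, and let $[X_1\ X_2]$ be the first $i$ rows of $\Omega_2$. By (3.2),
$$\sigma_{\min}(B_1)\ge\sigma_i/P,\qquad B_2=B_1X_1^{-1}X_2+O(P\sigma_{i+1}).$$
The first three bounds follow because $M_{11}^{-1}M_{12}=B_1^\dagger B_2$ and $\|M_{22}\|=\|B_2-B_1B_1^\dagger B_2\|$. The last follows directly from (3.2).

Put $\xi_b=M_{ib}$ for $b\ge i$. Outside a further event of negligible probability,
$$|\xi_b|\ge u^{0.1},\qquad\Big|\sum_{b\ge i}j_b\xi_b/H_b\Big|\ge u^{-0.7} \tag{5.2}$$
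for all powers of two $H_b\in[u^2,u^{0.9}]$ and all nonzero integer vectors $j$ with $\|j\|_\infty\le\kappa$ and at most $w$ nonzero entries.

Indeed, $|\xi_i|\ge\eta/P$, which covers the case where only $j_i$ is nonzero. Given the first $i$ columns of $\Omega_2$, the $\xi_b$ with $b>i$ are independent centered normal variables. Their standard deviation is
$$\|\Sigma Q_0(:,i)\|\ge|\xi_i|/\|\Omega_2(:,i)\|\ge\eta/P.$$
This proves the first inequality. It also shows that each instance of the second fails with probability at most $Pu^{0.2}/\eta$, and there are at most $(9k\kappa t)^w$ instances.

From now on fix $M$ satisfying (5.1) and (5.2). Let $\mathcal G_a$, for $a\ge i$, be the event that
$$\|G(1{:}a,:)\|\le P,\qquad\|G(1{:}i,1{:}i)^{-1}\|\le P,$$
with one exponent for all $a$, chosen so that $\Pr(\mathcal G_r)\ge1-1/(4N)$.

Steps $1,\dots,i$ form the *first stage*. They use no result of the steps $q>i$, so we may regard them as performed first for all rows. Let $S(a,:)=\sqrt\omega\,(z_{i+1},\dots,z_k)$ be data row $a$ as it leaves this stage, and let $T^{(a)}_{11},T^{(a)}_{12}$ be the blocks of $T$ at that time. Put
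$$\Gamma=(M_{22}^TM_{22}+u^2I)^{1/2}.$$

**Lemma 5.2.** *On $\mathcal G_a$,*
$$\|(T_{11}^{(a)})^{-1}\|\le P/\eta,\quad\|(T_{11}^{(a)})^{-1}T_{12}^{(a)}\|\le P,\quad\|S(1{:}a,:)\Gamma^{-1}\|\le P,\quad\|S(1{:}a,:)\|\le P\eta.$$
*If $a>i$, then $1/P\le\omega\le1$ and $|z_b|\le P$ for $b\le k$ throughout the first stage of row $a$.*

*Proof.* By Lemma 3.1, for some orthogonal $Q$,
$$\begin{bmatrix}0\\G(1{:}a,:)M\end{bmatrix}+O(Pu)=Q\begin{bmatrix}T_{11}^{(a)}&T_{12}^{(a)}\\0&S(1{:}a,:)\end{bmatrix}. \tag{5.3}$$
Since $Pu/\eta$ is negligible, the singular values of $T_{11}^{(a)}M_{11}^{-1}$ equal those of $G(1{:}a,1{:}i)$ up to negligible relative error. This gives the first bound.

Multiplying (5.3) by $[-M_{11}^{-1}M_{12}v;\ v]$ gives, for every $v$,
$$\|(T_{12}^{(a)}-T_{11}^{(a)}M_{11}^{-1}M_{12})v\|+\|S(1{:}a,:)v\|\le P\|\Gamma v\|.$$
The next three bounds follow from (5.1).

The weight $\omega$ does not increase. At the end of the stage it equals $(1+O(ku))\det(T_{11}^{(a-1)})^2/\det(T_{11}^{(a)})^2$. By the comparison of singular values, this is at least half of
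$$\big(1+\|G(a,1{:}i)\,G(1{:}a-1,1{:}i)^\dagger\|^2\big)^{-1}\ge1/P.$$
Finally, Lemma 3.1 bounds every represented entry $\sqrt\omega z_b$ by $P$. ∎

### 5.2. The rounding errors do not cancel

The next lemma is the central step. We vary a row along a direction that leaves the first $i-1$ computed multipliers exactly unchanged. Along that direction all the nested roundings in one column form a single chain, and the chains of different columns have unrelated frequencies.

**Lemma 5.3.** *There is $\tau=1/P$ with the following property. Let $a>i$, fix rows $1,\dots,a-1$ of $G$ satisfying $\mathcal G_{a-1}$, and fix $v=(v_{i+1},\dots,v_k)^T$ with $\|\Gamma v\|=1$. Then*
$$\Pr\big(\mathcal G_a\text{ and }|S(a,:)v|\le\tau\big)\le\delta.$$

*Proof.* Write $g=G(a,:)$ and $x=gM$, and let $V$ be the fixed array before row $a$ is processed. The first stage computes
$$z_b^0=fl(x_b),\qquad z_b^q=fl(z_b^{q-1}-\mu_qV_{qb})\quad(b>q),\qquad\mu_q=z_q^{q-1}. \tag{5.4}$$
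Since $M$ is upper triangular, the computed multiplier $\mu_q$ depends only on $g_1,\dots,g_q$. On $\mathcal G_a$, every rounding error in (5.4) is at most $Pu$.

By Lemma 5.2, it suffices to prove the claim for $F=\sum_{b>i}v_bz_b^i$ in place of $S(a,:)v=\sqrt\omega F$. Recall that $\|M_{22}v\|^2+u^2\|v\|^2=1$. Let $\tau_0=1/P$ be small.

*Case 1: $u\|v\|\le\tau_0$.* Condition on $g_1,\dots,g_i$. On $\mathcal G_a$,
$$F=\mathrm{const}+g(i+1{:}k)M_{22}v+O(P\tau_0).$$
The middle term is normal with standard deviation at least $1/2$. So the claim holds for $\tau\le\tau_0$ once $\tau_0$ is small enough. This fixes $\tau_0$.

*Case 2: $u\|v\|>\tau_0$.* Choose $b_*>i$ with $|v_{b_*}|\ge\tau_0/(Nu)$. By (5.1), we may discard an event of probability $\delta/4$ and assume $|x_{b_*}|\ge1/P$.

On $\mathcal G_a$ we have $|z_b^i|\le P\eta$, so the rounding errors of step $i$ are at most $Pu\eta$. Set $v_i=-\sum_{b>i}V_{ib}v_b$. Then
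$$F=F'+O(P\eta),\qquad F'=\sum_{b\ge i}v_bz_b^{i-1}. \tag{5.5}$$
The $V_{ib}$ form the last row of $(T_{11}^{(a-1)})^{-1}T_{12}^{(a-1)}$, so $|v_b|\le P/u$ for all $b\ge i$.

Now condition on every entry of $g$ except $g_i$. The shifts $\mu_qV_{qb}$ with $q<i$ are fixed, and $x_b=\mathrm{const}+\xi_bg_i$. With $\lambda=\sum_{b\ge i}v_b\xi_b$, we have $F=\mathrm{const}+\lambda g_i+O(P)$ on $\mathcal G_a$. If $|\lambda|\ge u^{-0.1}$, the probability in question is negligible. So assume $|\lambda|<u^{-0.1}$.

Divide the range of $g_i$ into intervals of length $L$. Only those containing a point at which $\mathcal G_a$ holds and $|x_{b_*}|\ge1/P$ matter. On these intervals the exact partial sums
$$x_b-\sum_{q\le j}\mu_qV_{qb},\qquad0\le j<i\le b\le k,$$
are bounded by $P$. They are affine in $g_i$, with slopes of modulus between $u^{0.1}$ and $P$. Discard each interval on which one of them comes within $L$ of $\{0\}\cup\{\pm2^e:e\in\mathbb Z\}$. The total length discarded is at most $PtLu^{-0.1}$, which is negligible.

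Fix a remaining interval. By induction on $j$, the argument of each rounding is within $Pu<L$ of the corresponding exact partial sum, so it stays in one binade. Hence $z_b^{i-1}=\Phi_b(x_b)$ for a fixed chain $\Phi_b$. Its period satisfies $uL\le H_b\le Pu$, and $H_{b_*}\ge u/P$. By Lemma 4.1,
$$F'=\mathrm{const}+O(u^{0.4})+\rho\,\zeta',\qquad\zeta'=\sum_{b\ge i}\frac{v_bH_b}{\rho}f_b(x_b/H_b),\qquad\rho^2=\sum_{b\ge i}v_b^2H_b^2. \tag{5.6}$$
The term $b_*$ gives $\rho\ge1/P$. This bound does not involve $\eta$.

The conditional density of $g_i$ on the interval is at most twice the uniform density, so first let $g_i$ be uniform. By (5.2), any $w$ of the phases $x_b/H_b$ satisfy the hypothesis of Lemma 4.2 with $\beta\le u^{0.7}/L\le2u^{0.2}$. Expand the first $w$ moments of $\zeta'$ into at most $k^w$ products each, and group equal indices. Lemma 4.2 shows that these moments differ negligibly from their values for independent uniform phases. Lemma 4.3 now gives
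$$\Pr(|\zeta'-y|\le1/w)\le\delta/8\quad\text{for all }y.$$
For the true conditional law the bound is $\delta/4$.

Choose $\tau=1/P$ below $\rho/(2w)$. Then choose $c_0$ and $c$ so that the errors in (5.5) and (5.6) total less than $\rho/(2w)$. The event in question has probability at most $\delta/4+\delta/4$ plus a negligible amount. ∎

### 5.3. Proof of Theorem 5.1

Put $y_a=S(a,:)\Gamma^{-1}$ and $\Theta_a=\lambda I+\sum_{j\le a}y_j^Ty_j$, where $0<\lambda\le\tau^2/2$. Let $v_a'$ be a unit eigenvector for the smallest eigenvalue of $\Theta_{a-1}$.

Say that row $a>i$ *fails* if $\mathcal G_a$ holds and $|y_av_a'|\le\tau$. By Lemma 5.3 with $v=\Gamma^{-1}v_a'$, this has probability at most $\delta$ given the earlier rows. The probability that at least $p/2$ rows fail is therefore at most
$$2^r\delta^{p/2}\le\theta^r,$$
because $p+p/\theta\ge r$.

Assume that $\mathcal G_r$ holds and that fewer than $p/2$ rows fail. Then at least $k-i+p/2$ rows with $a>i$ do not fail. Suppose that $\sigma_{\min}(S\Gamma^{-1})^2\le\lambda$. Every $\Theta_a$ then has an eigenvalue at most $2\lambda$, so each of those rows satisfies
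$$\frac{\det\Theta_a}{\det\Theta_{a-1}}=1+y_a\Theta_{a-1}^{-1}y_a^T\ge\frac{\tau^2}{2\lambda}.$$
The other rows do not decrease the determinant, and $\|\Theta_r\|\le P$. Hence
$$\Big(\frac{\tau^2}{2\lambda}\Big)^{k-i+p/2}\le\Big(\frac P\lambda\Big)^{k-i},\qquad\text{which implies}\qquad\frac{\tau^2}{2\lambda}\le\Big(\frac{2P}{\tau^2}\Big)^{2/\theta}.$$
This is false for a sufficiently small $\lambda$ of the form $1/P$. So $\sigma_{\min}(S\Gamma^{-1})\ge1/P$, and
$$\sigma_{\min}(S)\ge u/P.$$

The second stage reduces $S$ to $T_{22}$. By Lemma 3.1, its backward error is at most $Pu\|S\|\le Pu\eta$. For $c_0$ large we obtain $\|T_{22}^{-1}\|\le P/u$ and $\|T_{22}\|\le P\eta$.

Let $T'$ be any matrix with $|T'-T|\le2ku|T|$ entrywise. Its trailing block differs from $T_{22}$ by $O(Pu\eta)$, and its other blocks differ by $O(Pu)$. With Lemma 5.2 this gives
$$\|(T'_{11})^{-1}\|\le P/\eta,\qquad\|(T'_{11})^{-1}T'_{12}\|\le P,\qquad\|(T'_{22})^{-1}\|\le P/u.$$
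Block inversion yields $\|(T')^{-1}\|\le P/u$.

Substitution solves each row exactly with $V_1$ perturbed entrywise by at most $2ku|V_1|$ [8, Theorem 8.5]. So (3.3) holds when $\Lambda$ is the computed $\hat CV_1^{-1}$ times $D^{-1/2}$. Lemma 3.1 supplies the other hypotheses of Lemma 3.6, after padding $U$ and $R$ with $k$ zero rows. The diagonal scaling changes neither the final product nor its rounding error bound. Lemmas 3.5 and 3.6 give both error estimates, and the discarded events have total probability at most $N^{-1}+\theta^r$. ∎

**Remark 5.4.**

1. If $\operatorname{rank}\Sigma<k$, then Lemma 3.1 gives $\sigma_{\min}(T)\le Pu\sigma_1$. The lower bound is thus sharp up to the polynomial factor.
2. Lemma 5.3 gives a constant failure probability per row, and oversampling absorbs the failures. The choice $p=k/2$ tested in [13] is covered.

## 6. Stability of plain generalized Nyström

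In GN the core is formed from sums of length $m$. We show that their accumulated rounding errors can dominate those of any backward stable solver.

Let $A\ne0$ be a floating-point matrix, and let $X\in\mathbb R^{n\times k}$ and $Y\in\mathbb R^{m\times r}$ be independent Gaussian matrices, where $k\le\min(r,n)$. Plain GN [12] proceeds as follows.

1. Round $X,Y$ to $\hat X,\hat Y$. Compute $\hat C\approx A\hat X$ and $\hat R\approx\hat Y^TA$ by conventional multiplication.
2. Compute $\hat U\approx\hat Y^T\hat C$ by recursive summation. The row belonging to a column $\hat y$ of $\hat Y$ is $(z_{m1},\dots,z_{mk})$, where
$$z_{0b}=0,\qquad z_{qb}=fl(z_{q-1,b}+\hat y_q\hat C_{qb}). \tag{6.1}$$
3. Return $\tilde A=(\hat CT^{-1})(Q^T\hat R)$ using Householder QR of $\hat U$, or $\tilde A=(\hat CVS^{-1})(W^T\hat R)$ using a backward stable SVD.

Backward stability of the SVD means that the computed $W,V$ are within $O(r^{O(1)}u)$ of orthonormal matrices which, with the computed $S$, form an SVD of $\hat U+O(r^{O(1)}u\|\hat U\|)$. The constants below may depend on this bound.

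For any $N\ge m+n$, define
$$\mathcal S=\{q:\|A(q,:)\|\ge\|A\|_F/N\},\qquad\nu=\sum_{q\in\mathcal S}\frac{\|A(1{:}q,:)\|_F^2}{\|A\|_F^2}.$$
If the rows have equal norms, then $\nu=(m+1)/2$. For every $A$, either the given or the reversed row order has $\nu\ge|\mathcal S|/2$.

**Theorem 6.1.** *There are constants $c_1$ and $c$ such that the following holds. Let $s>r$, $\nu\ge s^c$ and $u\le N^{-c}$. Then, with probability at least $1-1/s$,*
$$\sigma_{\min}(\hat U)\ge s^{-c_1}\sqrt\nu\,u\|A\|_F,\qquad\|\tilde A-AX(Y^TAX)^\dagger Y^TA\|\le N^cu\|A\|_F.$$

The theorem places no condition on the singular values of $A$, and it allows $p=0$.

*Proof.* Scale so that $1\le\|A\|_F<2$. Write $P_s$ for a fixed power of $s$, with the same conventions as for $P$. Put $\epsilon=1/(40s^2)$ and $w=2$. Note that $s\le\nu\le N$.

*Step 1: properties of $X$.* By (3.2), with probability at least $1-1/(8s)$ we have $\hat C=C+O(Pu)$ and, for every $b$,
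$$\|C(:,b)\|\le P_s,\qquad\sum_{q\in\mathcal S}\|C(1{:}q,b)\|^2\ge\nu/P_s,\qquad|C_{qb}|\ge1/P\quad(q\in\mathcal S). \tag{6.2}$$
Outside a further event of negligible probability,
$$\operatorname{dist}\Big(\sum_bj_b\alpha_b\hat C_{qb},\ \mathbb Z\Big)\ge u^{1/4} \tag{6.3}$$
for all $q\in\mathcal S$, all powers of two $\alpha_b\in[u^{0.1},u^{-0.1}]$, and all integer vectors $j$ with $\|j\|_\infty\le\kappa$ and one or two nonzero entries.

Indeed, replacing $\hat C$ by $C$ changes the sum by less than $u^{1/4}$. The sum is then normal with standard deviation at least $u^{0.1}/N$. So each instance fails with probability at most $Pu^{0.15}$, and there are at most $P\kappa^2t^2$ instances. Fix such an $X$.

*Step 2: reduction to chains.* Fix a unit vector $v$. Let $\hat y=fl(y)$ with $y$ Gaussian, and put $F=\sum_bv_bz_{mb}$. We claim that
$$\Pr\big(|F|\le\sqrt\nu\,u/P_s\big)\le4\epsilon. \tag{6.4}$$
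When $\|y\|\le P$ we have $F=y^T\hat Cv+O(Pu)$. This proves (6.4) if $\|\hat Cv\|\ge u^{0.9}$, so assume the opposite.

Put $x_{qb}=\sum_{j\le q}y_jC_{jb}$. With probability at least $1-\epsilon$, the following hold for every $b$:

- $1/P\le|y_q|\le P$ for all $q$;
- for $q\ge\min\mathcal S$, we have $1/P\le|x_{qb}|\le P_s$, and $|x_{qb}|$ is at least $u^{1/4}$ away from every power of two;
- $\sum_{q\in\mathcal S}x_{qb}^2\ge\nu/P_s$.

The upper bound on $|x_{qb}|$ is Kolmogorov's maximal inequality. The rest follows from (3.2), (6.2) and the boundedness of the normal density.

Condition on $\hat y_q$ for $q\notin\mathcal S$, and on the cell $[jL,(j+1)L)$ containing $\hat y_q$ for $q\in\mathcal S$. It suffices to treat boxes of this kind that contain $fl(y)$ for some $y$ with the three properties. Use that $y$ to define the $x_{qb}$.

On such a box the $\hat y_q$, $q\in\mathcal S$, are independent. Up to negligible total variation, each is uniform on $L/h_q$ consecutive multiples of a power of two $h_q\in[u/P,Pu]$. We take them to be exactly uniform.

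Throughout the box, the argument of the rounding in (6.1) is within $PL$ of $x_{qb}$. Its binade is therefore fixed for $q\ge\min\mathcal S$. Group each step $q\in\mathcal S$ with the steps outside $\mathcal S$ that immediately follow it. In column $b$, the group applies a fixed chain to $z_{q-1,b}+\hat y_q\hat C_{qb}$, with period
$$u|x_{qb}|\le H_{qb}\le P_su.$$
The linear term $\hat y^T\hat Cv$ varies by at most $Pu^{1.4}$ on the box. Lemma 4.1 gives
$$F=\mathrm{const}+O(Pu^{1.4})+\sum_{q\in\mathcal S}D_q,\qquad D_q=\sum_bv_bH_{qb}\,f_{qb}\Big(\frac{z_{q-1,b}+\hat y_q\hat C_{qb}}{H_{qb}}\Big).$$

*Step 3: the accumulated error is nearly normal.* Define the deterministic numbers
$$\rho_q^2=\sum_bv_b^2H_{qb}^2\int_0^1f_{qb}^2,\qquad\rho^2=\sum_{q\in\mathcal S}\rho_q^2.$$
Then $\rho^2\ge\nu u^2/P_s$, while $|D_q|$ and $\rho_q$ are at most $P_su$.

Condition on $\hat y_1,\dots,\hat y_{q-1}$. The Fourier coefficients of any two phases in $D_q$ are geometric sums with $L/h_q$ terms. By (6.3) with $\alpha_b=h_q/H_{qb}$, they have modulus at most $(h_q/L)u^{-1/4}\le Pu^{1/4}$. Lemma 4.2 shows that both
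$$u^{-1}\big|\mathbb E[D_q\mid\text{past}]\big|\qquad\text{and}\qquad u^{-2}\big|\mathbb E[D_q^2\mid\text{past}]-\rho_q^2\big|$$
are negligible.

Let $0\le\chi\le1$ equal $1$ on a given interval of length $2\epsilon$, vanish outside one of length $4\epsilon$, and have three derivatives bounded by $O(\epsilon^{-3})$. In $\mathbb E\chi(\sum D_q/\rho)$, replace the $D_q$ by independent $N(0,\rho_q^2)$ variables, from the last to the first, and expand each replacement to second order. The first- and second-order differences are negligible. The remainders total
$$O(\epsilon^{-3})\,P_su/\rho\le P_s/\sqrt\nu.$$
For a standard normal argument, $\chi$ has expectation less than $2\epsilon$. So, for $c$ large, every interval of length $2\epsilon\rho$ contains $\sum D_q$ with probability at most $3\epsilon$, allowing for the total variation error. This proves (6.4).

*Step 4: conclusion.* Given $X$, the first $k$ rows of $\hat U$ are independent. Apply (6.4) to each, with $v$ orthogonal to the other $k-1$. Except with probability $4k\epsilon$, each is at distance at least $\sqrt\nu\,u/P_s$ from the span of the others. These distances are the reciprocals of the column norms of the inverse, so
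$$\sigma_{\min}(\hat U)\ge\sqrt\nu\,u/P_s.$$

With probability at least $1-1/(4s)$ we also have $\|Y\|\le P$ and $\|\hat U\|_F\le P_s$. Householder QR and substitution then perturb the core by at most $P_su$ [8, Theorems 19.4 and 8.5]. Since $\nu\ge s^c$, every perturbed triangular factor has an inverse of norm at most $1/u$.

The SVD of $A$ shows that Assumption 3.4 holds. The computed $Q^T\hat R$ equals $Q^TR+O(Pu)$ [8, Lemma 19.3]. Lemmas 3.5 and 3.6 now give the error bound. For the SVD implementation, apply Lemma 3.6 with $Q=W$ and $T_j=T=SV^T$, where $W,V$ are the nearby orthonormal factors. The failure probabilities sum to less than $1/s$. ∎

## 7. Conclusion

The untruncated CURCA can fail badly, and the standard model of rounding cannot explain why it usually succeeds. The explanation lies in the periodic structure of rounding to nearest. For Gaussian factors or Gaussian sketches, under the hypotheses above, this structure keeps the inverse of the computed core below $1/u$ up to polynomial factors. That is the bound which truncation was introduced to guarantee.

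Several cases remain open. Theorem 5.1 does not cover index sets chosen by pivoting, square cores, or Householder and SVD solvers. Theorem 6.1 does not cover matrices whose number of non-negligible rows is comparable to $k$. For a guarantee on every input, truncation as in [12, 13] remains appropriate.

## Appendix A. Proofs of the three lemmas

*Proof of Lemma 4.1.* Every map in the chain is nondecreasing and commutes with translation by $H$. The factor two in the definition of $H$ accounts for ties. Hence $\Phi(x)-x$ has period $H$, oscillation at most $H$, and variation at most $2H$ over a period.

Write $\Phi=\Psi_2\circ[\cdot]_{H/2}\circ\Psi_1$. The map $[\cdot]_{H/2}\circ\Psi_1$ is nondecreasing, takes values in $(H/2)\mathbb Z$, and increases by $H$ over a period. It therefore has at most two discontinuities per period, and $\Phi$ is constant between them.

Thus $\Phi(x)-x$ consists of at most two pieces of slope $-1$ per period. After centering and rescaling, each piece contributes at most $1$ to the density of $f$. Among laws with density at most $2$, the uniform law on an interval of length $1/2$ has the least variance, namely $1/48$. ∎

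*Proof of Lemma 4.2.* The Erdős–Turán–Koksma inequality [5, Theorem 1.21] gives, for every box $B$ in the unit cube of dimension at most $w$,
$$|\Pr(\phi\bmod1\in B)-\operatorname{vol}B|\le\Big(\frac32\Big)^w\Big(\frac2{\kappa+1}+\sum_{0<\|j\|_\infty\le\kappa}|\mathbb E\,e^{2\pi\mathrm i\,j\cdot\phi}|\Big).$$
It is stated there for finite point sets, and extends to any law by taking independent samples. On $[0,1)$, each $f_b$ is a signed mixture of indicators of intervals, with total weight at most $1+2w$. Their product is a mixture of indicators of boxes with total weight at most $(1+2w)^w$. Integrating the inequality against this mixture proves the lemma. ∎

*Proof of Lemma 4.3.* A combination of independent variables with densities at most $K$, whose coefficients form a unit vector, has density at most $\sqrt2K$ [14, Theorem 1.2]. So $\zeta$ has density at most $2\sqrt2$. Hoeffding's inequality gives $\Pr(|\zeta|>x)\le2e^{-x^2/2}$.

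Suppose that, for some $\delta$, there is a counterexample $(\zeta^{(w)},\zeta'^{(w)},y_w)$ for every $w$. Along a subsequence, $\zeta^{(w)}$ converges in law and in all moments. The limit has a continuous distribution function and sub-Gaussian tails, so it is determined by its moments.

The moments of $\zeta'^{(w)}$ have the same limits. Hence $\zeta'^{(w)}$ converges to the same law, and its distribution functions converge uniformly. This forces $\Pr(|\zeta'^{(w)}-y_w|\le1/w)\to0$, a contradiction. ∎
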